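\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Exp}[1]{{\rm E}[ #1 ]}
\newcommand{\Var}[1]{{\rm Var}[ #1 ]}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\vecc}{\operatorname{vec}}
\newcommand{\diag}{\operatorname{diag}}

\title{Minimax Bounds for the Kronecker Covariance of Non-separable Normal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kronecker covariance of a random matrix is the separable part of its
covariance matrix. Since it has few parameters, it is natural to expect that it
can be estimated much more accurately than the covariance matrix itself. We show
that this is false in the minimax sense. Given $n$ normal $d\times d$ matrices
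with an unrestricted covariance, every estimator of the Kronecker covariance has
worst-case relative error of order at least $d/\sqrt n$, which is the rate for
estimating the entire $d^2\times d^2$ covariance matrix. Conversely, once $n$
exceeds a constant multiple of $d^2\log^4 d$, the separable maximum likelihood
estimator attains this rate up to a factor of $\log^2 d$, uniformly over all
nonsingular covariance matrices. For normal $d\times d\times d$ arrays the
separable part is far harder to estimate than the whole: its worst-case sample
size requirement is exponential in $d$, while that of the full covariance is of
order $d^3$.
\end{abstract}

\section{Introduction}

When each observation in a dataset is a $p_1\times p_2$ matrix, dependence among
its $p=p_1p_2$ entries is often summarized by a row covariance $\Sigma_1$ and a
column covariance $\Sigma_2$. In the separable model \citep{dawid} these
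determine the population covariance through $\Sigma=\Sigma_2\otimes\Sigma_1$.
\citet{hmz} gave the two summaries a meaning outside of this model. They define
the Kronecker covariance $k(\Sigma)$ of an arbitrary $\Sigma$ as its best
separable approximation in Kullback-Leibler divergence, and they call what
remains after whitening by $k(\Sigma)$ the core. Their estimator of $\Sigma$
shrinks the core of the sample covariance $S$ and leaves $k(S)$, the separable
maximum likelihood estimator (MLE), as it is. The heuristic reason is a parameter
count: the Kronecker covariance has about $p_1^2+p_2^2$ parameters and the core
has about $p^2$. They prove consistency of $k(S)$ for fixed dimensions, and
suggest extending the method to arrays with three or more indices.

The parameter count is reliable if $\Sigma$ is separable. In that case the
relative spectral error of $k(S)$ is of order $1/\sqrt n$, up to logarithms, for
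both $d\times d$ matrices and $d\times d\times d$ arrays \citep{forw}. Less is
known otherwise. \citet{sunghoff} prove high-dimensional convergence of $k(S)$
for certain cores that are low-rank perturbations of a multiple of the identity.
\citet{mmr} include consistency of $k(S)$, with $n$ proportional to $p$, among
the assumptions for their test of separability. They note that the rate of
convergence for non-separable $\Sigma$ is unexplored, and expect it to be better
than the unstructured rate.

Here we determine how accurately $k(\Sigma)$ can be estimated from normal data
when nothing is assumed about $\Sigma$. If $p_1$ and $p_2$ are comparable, the
sample size needed for relative error $\epsilon\le 1$ is $p/\epsilon^2$, up to
logarithmic factors. Thus in the worst case the low dimension of $k(\Sigma)$ gives
no advantage. The lower bound comes from an explicit example. Most of our work
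goes into the upper bound, which holds for $k(S)$ with no condition on the
eigenvalues or the structure of the core. For $d\times d\times d$ arrays we show
that no such polynomial bound is possible, for any estimator.

Section 2 sets up the problem and gives the lower bound for matrices. Section 3
gives the upper bound, and Section 4 treats three-way arrays. Limitations and open
questions are discussed in Section 5, and all proofs are collected in the
appendix.

\section{A lower bound for matrix-variate data}

\subsection{The Kronecker covariance and its minimax error}

Let $Y_1,\ldots,Y_n$ be i.i.d.\ $p_1\times p_2$ matrices with
$y_i=\vecc(Y_i)\sim N_p(0,\Sigma)$, where $\Sigma$ belongs to the set
$\mathcal S_p^+$ of positive definite matrices, and let $S=\sum_i y_iy_i^\top/n$.
We assume $2\le p_1\le p_2$ and write $m=p_1+p_2$. The Kronecker covariance
$k(\Sigma)$ is the unique minimizer of $\log|K|+\tr(K^{-1}\Sigma)$ over separable
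$K\in\mathcal S_p^+$. A matrix $C\in\mathcal S_p^+$ is a core if $k(C)=I_p$.

We use three facts from \citet[Propositions 2, 3 and 5]{hmz}. The function $k$ is
continuous. It is equivariant, in that $k(H\Sigma H^\top)=Hk(\Sigma)H^\top$ for
nonsingular $H=H_2\otimes H_1$. Finally, $C$ is a core if and only if
\begin{equation}\label{eqn:core}
\tr(CF)=\tr(F)\quad\text{for all } F\in\mathcal F,
\end{equation}
where $\mathcal F$ is the space of Kronecker sums
$F=I_{p_2}\otimes A-B\otimes I_{p_1}$ with $A$ and $B$ symmetric. Such a matrix
acts by $F\vecc(Y)=\vecc(AY-YB)$.

We measure error on a relative scale. If $\lambda_1,\ldots,\lambda_p$ are the
eigenvalues of $K^{-1}K'$, let
\[
\delta_\infty(K,K')=\max_j|\log\lambda_j|,\qquad
\delta_2(K,K')=\Big(\frac1p\sum_j\log^2\lambda_j\Big)^{1/2}.
\]
These are the Thompson metric and the normalized affine-invariant metric. Both
are unchanged by nonsingular linear transformations of the data, and
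$\delta_2\le\delta_\infty$.

\begin{definition}
For $\delta\in\{\delta_2,\delta_\infty\}$, the minimax error $r_n(\delta)$ is the
infimum of the numbers $r$ for which some estimator $\hat K$ satisfies
$\Pr_\Sigma\{\delta(\hat K,k(\Sigma))>r\}\le 1/4$ for every
$\Sigma\in\mathcal S_p^+$.
\end{definition}

For comparison, $\delta_\infty(S,\Sigma)$ is of order $\sqrt{p/n}$ when $n$
exceeds a large multiple of $p$.

\subsection{Accumulation of error along a band}

Consider a square tridiagonal random matrix in which all entries above the
diagonal are multiples of one normal variable $g_+$, and all entries below it are
multiples of another, $g_-$. Multiply row $i$ by $\exp(-\theta i/2)$ and column
$j$ by $\exp(\theta j/2)$. The only effect on the distribution is to multiply the
variances of $g_+$ and $g_-$ by $\exp(\theta)$ and $\exp(-\theta)$, which cannot
be detected reliably unless $\theta$ exceeds $1/\sqrt n$. By equivariance,
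however, the Kronecker variance of entry $(i,j)$ is multiplied by
$\exp(\theta(j-i))$. The uncertainty about two scalars is therefore amplified by
the length of the band. After adding noise to make the covariance nonsingular,
this leads to the following bound.

\begin{proposition}\label{prop:lower}
For all $2\le p_1\le p_2$ and $n\ge1$,
\[
r_n(\delta_\infty)\ge r_n(\delta_2)\ge\frac{p_1}{9\sqrt n}.
\]
\end{proposition}

Because the bound holds for $\delta_2$, it concerns the average error over all $p$
directions and not only the worst one.

\section{Uniform accuracy of the separable MLE}

\subsection{An upper bound for arbitrary cores}

In the example, the amplified noise is two-dimensional. One might suspect that a
more elaborate covariance could amplify noise in many directions at once, making
$k(\Sigma)$ polynomially harder to estimate than $\Sigma$. For matrices with
comparable dimensions this does not happen.

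\begin{proposition}\label{prop:upper}
There are absolute constants $c_0$ and $c_1$ such that if $n\ge c_0m^2\log^4m$,
then for every $\Sigma\in\mathcal S_p^+$,
\[
\delta_\infty(k(S),k(\Sigma))\le c_1\frac{m\log^2m}{\sqrt n}
\]
with probability at least $1-1/m$.
\end{proposition}

Since $m\ge4$, the two propositions combine to give the sample size requirement.

\begin{corollary}\label{cor:size}
Suppose $p_2\le\kappa p_1$, and let $0<\epsilon\le1$. For either metric, the
smallest $n$ with $r_n(\delta)\le\epsilon$ lies between $cp/\epsilon^2$ and
$c'p\log^4(p)/\epsilon^2$, where $c$ and $c'$ are positive and depend only on
$\kappa$.
\end{corollary}

These results apply directly to core shrinkage. By (\ref{eqn:core}) and
equivariance, the estimator $(1-w)S+wk(S)$ has Kronecker covariance $k(S)$ for
every $w\in[0,1]$. In the setting of Corollary \ref{cor:size}, its separable part
is thus minimax up to logarithms, and yet needs as many observations as $S$ does.
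Proposition \ref{prop:upper} also controls the eigenvalues of the sample core,
from which the empirical Bayes weight is computed. These are the eigenvalues of
$k(S)^{-1}S$, so by the min-max principle their logarithms differ from the
population values by at most
$\delta_\infty(S,\Sigma)+\delta_\infty(k(S),k(\Sigma))$.

\subsection{Leverages in a data-dependent basis}

By equivariance we may suppose that $\Sigma$ is a core $C$. The Hessian of the
divergence at its minimum is then the quadratic form
$\|F\|_C^2=\tr(CF^2)$ on $\mathcal F$. The analysis of \citet{forw} rests on
strong convexity, which is unavailable here because this form can be arbitrarily
close to singular.

We work instead in the eigenbasis $\{v_j\otimes u_i\}$ of $k(S)$. In this basis
the log-eigenvalues of $k(S)$ are the fitted values of a weighted additive model
for a $p_1\times p_2$ table, or equivalently, the voltage differences in an
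electrical network joining rows to columns. As the basis depends on the data,
sampling error must be controlled in all such bases at once. We do so with the
following quantity.

\begin{definition}
Let $F_1,\ldots,F_N$ be an orthonormal basis of $\mathcal F$ with respect to
$\|\cdot\|_C$. The leverage matrix of $C$ is $R=\sum_{a=1}^NF_aCF_a$.
\end{definition}

If $\mathcal F$ were restricted to matrices that are diagonal in a fixed product
basis, the diagonal entries of $R$ would be the usual regression leverages, each
at most one. Without this restriction they can be large, and they sum to $N$,
which is of order $m^2$. The next result shows that they cannot concentrate on a
band of the table, whatever the basis.

\begin{proposition}\label{prop:lev}
Let $C\in\mathcal S_p^+$, and let $\{u_i\}$ and $\{v_j\}$ be orthonormal bases of
$\mathbb R^{p_1}$ and $\mathbb R^{p_2}$. There are nonnegative weights $\alpha_i$
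and $\beta_j$, with $\sum_i\alpha_i+\sum_j\beta_j\le5m\log m$, such that
\[
(v_j\otimes u_i)^\top(R+I_p)(v_j\otimes u_i)\le\alpha_i+\beta_j
\quad\text{for all } i,j.
\]
\end{proposition}

The weights measure the entropy dissipated by a heat flow on $m\times m$
matrices. The total dissipation is bounded in terms of $m$ alone, however slowly
the flow mixes, and this is why no condition number appears. The idea of bounding
an electrical quantity by entropy dissipation is taken from work on graphs by
\citet{gns}, and the matrix entropy production formula goes back to
\citet{spohn}. Normalizing by leverages before applying matrix concentration is
in the spirit of \citet{ss}.

\section{Three-way arrays}

Now let the observations be normal $d\times d\times d$ arrays, so that $p=d^3$.
Define $k(\Sigma)$ by minimizing the same divergence over matrices
$\Sigma_3\otimes\Sigma_2\otimes\Sigma_1$, and define $r_n$ as before.

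\begin{proposition}\label{prop:tensor}
For $d\times d\times d$ arrays with $d\ge5$, and all $n\ge1$,
\[
r_n(\delta_\infty)\ge\frac{2^{d-6}}{\sqrt n}.
\]
This holds even if $\Sigma$ is known to be diagonal. Conversely, there is an
absolute constant $c_2$ such that $r_n(\delta_\infty)\le c_26^d/\sqrt n$ whenever
$n\ge c_2d^3$.
\end{proposition}

The sample size needed for a fixed accuracy is therefore $\exp(\Theta(d))$. The
same is true for $\delta_2$, since $\delta_2\ge d^{-3/2}\delta_\infty$. For
example, if $d=30$ then $\Sigma$ can be estimated to constant relative error from
a multiple of $p=27{,}000$ observations, while $r_n(\delta_\infty)\le1$ requires
$n\ge2^{48}>10^{14}$.

The difference between two and three indices has a simple source. Suppose the
variance of entry $(i,j,l)$ is multiplied by $\exp(t_i+t_j+t_l)$. Entry
$(s,s,s+1)$ is unaffected if $t_{s+1}=-2t_s$. Along a chain of such entries an
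undetectable change doubles at each step, whereas along the band of Section 2.2 it
only adds up. Exponential growth of this kind was used by \citet{fr} to obtain
lower bounds for array scaling algorithms. Our construction uses it to obtain a
statistical lower bound.

\section{Discussion}

The number of parameters in the Kronecker covariance does not determine how well
it can be estimated. For square matrices the worst-case cost of non-separability
is a factor of $d^2$ in sample size, up to logarithms, and for cubical arrays it
is exponential in $d$. Any guarantee that $k(S)$ converges faster than $S$ in
these settings must restrict the core.

The covariance matrices in our lower bounds have ill-conditioned cores. The bounds
do not preclude faster rates for well-conditioned ones, and they do not
contradict the assumptions of \citet{mmr}, which include a bound on the spectral
norm of $\Sigma$. Three further questions remain open. Propositions
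\ref{prop:lower} and \ref{prop:upper} do not match when $p_2$ is much larger than
$p_1$. We do not know whether any logarithmic factor is needed in Proposition
\ref{prop:upper}. Finally, Proposition \ref{prop:tensor} only places the base of
the exponential between 2 and 6.

\appendix
\section*{Proofs}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
Frobenius norm, and $[A,B]=AB-BA$. The cells of an array are indexed by $e$. A
slice is the set of cells obtained by fixing one index. An array is
\emph{additive} if it is a sum of functions of one index each.

For three-way arrays, $\mathcal F$ is the space of matrices
$A_3\otimes I\otimes I+I\otimes A_2\otimes I+I\otimes I\otimes A_1$ with symmetric
$A_1,A_2,A_3$. The facts in Section 2.1 remain true, for the following reason. The
divergence has compact sublevel sets, so it has a minimizer on the closed subset
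of separable matrices in $\mathcal S_p^+$. Given a nonsingular separable $H$,
every separable covariance has the form $H\exp(F)H^\top$ with $F\in\mathcal F$.
For $F\ne0$ the divergence is strictly convex along $H\exp(tF)H^\top$. Its first
two derivatives at $t=0$ are $\tr(F)-\tr(CF)$ and $\tr(CF^2)>0$, where
$C=H^{-1}\Sigma H^{-\top}$. Hence the minimizer is unique, and it equals $HH^\top$
if and only if $C$ satisfies (\ref{eqn:core}). Equivariance follows, and $k$ is
smooth by the implicit function theorem.

Both lower bounds use the following two-point argument.

\begin{lemma}\label{lem:two}
Let $Y$ be a mean-zero normal matrix or three-way array, possibly with singular
covariance, and let $w_e=\Var{Y_e}$. Suppose that
\begin{enumerate}
\item entries whose indices differ in exactly one position are uncorrelated;
\item the average of $w$ over each slice is one;
\item no nonzero additive array vanishes on $\{e:w_e>0\}$.
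\end{enumerate}
Let $x$ be additive and let $Y'_e=\exp(x_e/2)Y_e$. If the Kullback-Leibler
divergence satisfies $n\,{\rm KL}(Y'\|Y)<1/2$, then
$r_n(\delta)\ge\delta(I_p,\diag(\exp x))/2$ for both metrics.
\end{lemma}

\begin{proof}
Let $\Sigma_\varepsilon=\Var{Y}+\varepsilon I_p$ and
$\Sigma'_\varepsilon=\Var{Y'}+\varepsilon I_p$. The diagonal of a matrix in
$\mathcal F$ is additive, and its nonzero off-diagonal entries link cells that
differ in exactly one position. So by condition 1 and (\ref{eqn:core}), we have
$k(\Sigma'_\varepsilon)=\diag(\exp z)$ whenever $z$ is additive and
\[
\sum_e\{(w_e\exp(x_e)+\varepsilon)\exp(-z_e)-1\}h_e=0
\quad\text{for all additive } h.
\]
At $\varepsilon=0$ these equations are solved by $z=x$, by condition 2. Their
derivative in $z$ at that point is the bilinear form $-\sum_ew_eh_eh'_e$, which is
nonsingular by condition 3. The implicit function theorem gives
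$k(\Sigma'_\varepsilon)\to\diag(\exp x)$ as $\varepsilon\downarrow0$. In the same
way, $k(\Sigma_\varepsilon)\to I_p$.

Adding independent noise does not increase Kullback-Leibler divergence. By
Pinsker's inequality, samples of size $n$ under $\Sigma_\varepsilon$ and
$\Sigma'_\varepsilon$ are therefore at total variation distance less than $1/2$.
Suppose an estimator has error at most $r$ with probability at least $3/4$ under
both. If $2r<\delta(k(\Sigma_\varepsilon),k(\Sigma'_\varepsilon))$, the two events
are disjoint, which forces a total variation distance of at least $1/2$. So
$2r\ge\delta(k(\Sigma_\varepsilon),k(\Sigma'_\varepsilon))$, and we let
$\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For $0\le i\le p_1$ let $q_i=\lfloor ip_2/p_1\rfloor$ and $s_i=ip_2-p_1q_i$. Then
$0\le s_i\le p_1-1$ and $s_0=s_{p_1}=0$. Assign each column $j$ to a row $\pi(j)$
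so that row $i$ receives $q_i-q_{i-1}\ge1$ columns, one of which is column $i$.
With $g_+$ and $g_-$ independent standard normal variables, set
\[
Y_{i,i+1}=(s_i+1/4)^{1/2}g_+,\qquad Y_{i+1,i}=g_-/2,\qquad 1\le i<p_1.
\]
Let the entries $Y_{\pi(j),j}$ be mean-zero normal, independent of each other and
of $g_\pm$, with variances chosen so that the variances in each column sum to
$p_1$. Each of these variances is at least $1/2$. All remaining entries are zero.

The variances in row $i$ sum to $p_1(q_i-q_{i-1})+s_i-s_{i-1}=p_2$, so condition 2
of Lemma \ref{lem:two} holds. Distinct correlated entries never share a row or a
column, which gives condition 1. Condition 3 holds because the cells with positive
variance connect all rows and columns.

Take $x_{ij}=\theta(\pi(j)-i)$ with $\theta=0.9/\sqrt n$. Passing from $Y$ to $Y'$
multiplies the variances of $g_\pm$ by $\exp(\pm\theta)$ and changes nothing else.
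Hence
\[
n\,{\rm KL}(Y'\|Y)=n(\cosh\theta-1)\le\cosh(0.9)-1<1/2.
\]
In every column the mean of $x_{ij}^2$ is at least
$\theta^2(p_1^2-1)/12\ge\theta^2p_1^2/16$. Lemma \ref{lem:two} gives
$r_n(\delta_2)\ge\theta p_1/8\ge p_1/(9\sqrt n)$.
\end{proof}

We prove Proposition \ref{prop:lev} next, as it is needed for Proposition
\ref{prop:upper}. It is a consequence of the following inequality.

\begin{lemma}\label{lem:entropy}
Let $L_1,\ldots,L_p$ be symmetric $m\times m$ matrices, and let
$\mathcal E(U)=\sum_l\|[L_l,U]\|_F^2$. There is a positive semidefinite matrix
$\Omega$ with $\tr(\Omega)\le2m\log m$ such that
\[
\sum_l(u^\top[L_l,U_l]v)^2\le u^\top\Omega u+v^\top\Omega v
\]
for all unit vectors $u,v$ and all matrices $U_1,\ldots,U_p$ with
$\mathcal E(U_l)\le1$ for each $l$.
\end{lemma}

\begin{proof}
The operator $\mathcal L(U)=\sum_l[L_l,[L_l,U]]$ is self-adjoint for the Frobenius
inner product, and $\langle U,\mathcal L(U)\rangle=\mathcal E(U)$. Let
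$P_t=\exp(-t\mathcal L)$, so that $P_t(I)=I$. With $E_{ij}$ the matrix units, let
\[
\rho_t=\sum_{i,j}P_t(E_{ij})\otimes E_{ij}
\]
be the Choi matrix of $P_t$. It satisfies
\begin{equation}\label{eqn:choi}
\tr\{\rho_t(A\otimes B^\top)\}=\tr\{AP_t(B)\}.
\end{equation}
We have $-\mathcal L(U)=2\sum_lL_lUL_l-DU-UD$ with $D=\sum_lL_l^2$. By the Lie
product formula, $P_t$ is thus a limit of sums of maps $U\mapsto MUM^\top$. Each
such map has a symmetric positive semidefinite Choi matrix, and so $\rho_t$ is
symmetric positive semidefinite. Also $\tr(\rho_t)=m$, and $\rho_0$ has rank one.

We first construct $\Omega$. Let $\tilde L_l=L_l\otimes I$, and let
$\xi_{l,t}=[\tilde L_l,\rho_t^{1/2}]$, which is skew-symmetric. For
$\varepsilon>0$, the matrix $\sigma_t=\rho_t+\varepsilon I$ has constant trace and
derivative $-\sum_l[\tilde L_l,[\tilde L_l,\sigma_t]]$. Therefore
\[
-\frac{d}{dt}\tr(\sigma_t\log\sigma_t)
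=\sum_l\langle[\tilde L_l,\sigma_t],[\tilde L_l,\log\sigma_t]\rangle
\ge4\sum_l\|[\tilde L_l,\sigma_t^{1/2}]\|_F^2.
\]
The inequality follows by working in an eigenbasis of $\sigma_t$ and using
$(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. As $\varepsilon\downarrow0$ we have
$\tr(\sigma_0\log\sigma_0)\to m\log m$. By Jensen's inequality,
$\tr(\sigma_t\log\sigma_t)\ge(m+\varepsilon m^2)\log(1/m+\varepsilon)$ for all
$t$, and this bound tends to $-m\log m$. Integrating in $t$ and applying Fatou's
lemma gives
\[
4\sum_l\int_0^\infty\|\xi_{l,t}\|_F^2\,dt\le2m\log m.
\]
Define the symmetric matrix $\Omega$ by the quadratic form
$u^\top\Omega u=4\sum_l\int_0^\infty\|\xi_{l,t}(u\otimes I)\|_F^2\,dt$. Its trace
is the left side of the last display.

Now let $u$ and $v$ be unit vectors. By (\ref{eqn:choi}), for any matrix $B$,
\begin{align*}
u^\top[L_l,P_t(B)]v
&=\tr\{(vu^\top\otimes B^\top)[\tilde L_l,\rho_t]\}\\
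&=\tr\{B^\top(u\otimes I)^\top
(\xi_{l,t}\rho_t^{1/2}+\rho_t^{1/2}\xi_{l,t})(v\otimes I)\}.
\end{align*}
Again by (\ref{eqn:choi}), $\|\rho_t^{1/2}(u\otimes I)\|_F^2=u^\top P_t(I)u=1$,
and likewise for $v$. The Cauchy-Schwarz inequality then gives
\begin{equation}\label{eqn:smooth}
|u^\top[L_l,P_t(B)]v|\le\|B\|_F
\{\|\xi_{l,t}(u\otimes I)\|_F+\|\xi_{l,t}(v\otimes I)\|_F\}.
\end{equation}
Given $U$, let $B_t=2\mathcal L(P_t(U))$. The spectral decomposition of
$\mathcal L$ shows that
\[
U=U_\infty+\int_0^\infty P_t(B_t)\,dt,\qquad
\int_0^\infty\|B_t\|_F^2\,dt=2\mathcal E(U),
\]
where $U_\infty$ is in the kernel of $\mathcal L$ and so commutes with every
$L_l$. Integrating (\ref{eqn:smooth}) with $B=B_t$ and using Cauchy-Schwarz once
more,
\[
(u^\top[L_l,U]v)^2\le4\mathcal E(U)\int_0^\infty
\{\|\xi_{l,t}(u\otimes I)\|_F^2+\|\xi_{l,t}(v\otimes I)\|_F^2\}\,dt.
\]
Taking $U=U_l$ and summing over $l$ completes the proof.
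\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lev}]
Write $C=\sum_{l=1}^p\vecc(Z_l)\vecc(Z_l)^\top$, and let $\Omega$ be given by
Lemma \ref{lem:entropy} for the matrices
\[
L_l=\begin{pmatrix}0&Z_l\\ Z_l^\top&0\end{pmatrix}.
\]
To $F=I\otimes A-B\otimes I$ associate the block-diagonal matrix $U=\diag(A,B)$.
The nonzero blocks of $[U,L_l]$ are $AZ_l-Z_lB$ and its negative transpose, so
$\mathcal E(U)=2\|F\|_C^2$. Let $z=v_j\otimes u_i$, and let
$\tilde u_i=(u_i,0)$ and $\tilde v_j=(0,v_j)$ in $\mathbb R^m$. Then
$z^\top F\vecc(Z_l)=\tilde u_i^\top[U,L_l]\tilde v_j$, and therefore
\begin{align*}
z^\top Rz&=\sum_l\sum_a\{z^\top F_a\vecc(Z_l)\}^2
=\sum_l\max_{\|F\|_C\le1}\{z^\top F\vecc(Z_l)\}^2\\
&\le2\tilde u_i^\top\Omega\tilde u_i+2\tilde v_j^\top\Omega\tilde v_j.
\end{align*}
Take $\alpha_i=1/2+2\tilde u_i^\top\Omega\tilde u_i$ and
$\beta_j=1/2+2\tilde v_j^\top\Omega\tilde v_j$. These sum to
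$m/2+2\tr(\Omega)\le5m\log m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
By equivariance of $k$ and invariance of $\delta_\infty$, we may assume that
$\Sigma$ is a core $C$. Note that $\tr(R+I_p)=N+p\le m^2$.

\medskip\noindent\emph{Step 1: a uniform deviation bound.}
We use two standard results. First, if the entries of a $p\times N$ matrix $M$ are
linear functions of a standard normal vector, and $\Exp{MM^\top}$ and
$\Exp{M^\top M}$ have norm at most one, then
$\Exp{\|M\|}\le\{2\log(p+N)\}^{1/2}$ \citep[Theorem 4.1.1]{tropp}. Second, let $G$
be an $n\times p$ matrix and $g$ a $p$-vector, both with i.i.d.\ standard normal
entries, and let $T$ be a subset of the unit ball. Then with probability at least
$1-2\exp(-s^2)$,
\begin{equation}\label{eqn:lmpv}
\sup_{x\in T}\big|\|Gx\|-\sqrt n\|x\|\big|
\le c\,\big(\Exp{\textstyle\sup_{x\in T}|g^\top x|}+s\big),
\end{equation}
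where $c$ is an absolute constant \citep{lmpv}.

Write $S=C^{1/2}G^\top GC^{1/2}/n$ and take
\[
T=\{C^{1/2}Fz:\ F\in\mathcal F,\ \|F\|_C\le1,\ z^\top(R+I_p)z\le1\}.
\]
This set lies in the unit ball, because
$\|C^{1/2}Fz\|^2\le\sum_a\|C^{1/2}F_az\|^2=z^\top Rz$. With $y=C^{1/2}g$, we have
$\sup_T|g^\top x|=\|M\|$ for $M=(R+I_p)^{-1/2}(F_1y,\ldots,F_Ny)$. The definition
of $R$ gives $\Exp{MM^\top}\preceq I_p$, and orthonormality of the $F_a$ gives
$\Exp{M^\top M}\preceq I_N$. Take $s^2=\log(2m)$. Then with probability at least
$1-1/m$,
\begin{equation}\label{eqn:dev}
\big|(z^\top FSFz)^{1/2}-(z^\top FCFz)^{1/2}\big|
\le\tau\|F\|_C\{z^\top(R+I_p)z\}^{1/2}
\end{equation}
for all $F\in\mathcal F$ and $z\in\mathbb R^p$, where $\tau$ is an absolute
constant times $(\log(m)/n)^{1/2}$.

The rest of the argument is deterministic, and takes place on this event. As
$n\ge p$, we may assume $S$ is nonsingular. For $t\in[0,1]$ let
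$S_t=(1-t)C+tS$. Inequality (\ref{eqn:dev}) also holds with $S_t$ in place of $S$.
In Steps 2--4 we fix a $t$ for which $\delta_\infty(k(S_t),I_p)\le1$, and improve
this bound.

\medskip\noindent\emph{Step 2: reduction to a two-way table.}
The matrix $k(S_t)$ has orthonormal eigenvectors $z_e=v_j\otimes u_i$, indexed by
cells $e=(i,j)$, and eigenvalues $\exp(x_e)$, where $x$ is additive and
$|x_e|\le1$. Let
\[
w_e=z_e^\top Cz_e,\qquad \hat w_e=z_e^\top S_tz_e,\qquad
\gamma_e=z_e^\top(R+I_p)z_e.
\]
For additive $h$, the matrix $F_h=\sum_eh_ez_ez_e^\top$ is in $\mathcal F$, and
$\|F_h\|_C^2=\sum_ew_eh_e^2$. Applying (\ref{eqn:core}) to $C$ and to
$k(S_t)^{-1/2}S_tk(S_t)^{-1/2}$ gives
$\sum_ew_eh_e=\sum_e\hat w_e\exp(-x_e)h_e$. Equivalently,
\begin{equation}\label{eqn:normal}
\sum_e\tilde w_ex_eh_e=\sum_e(\hat w_e-w_e)\exp(-x_e)h_e,
\qquad \tilde w_e=w_e\frac{1-\exp(-x_e)}{x_e},
\end{equation}
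with $\tilde w_e=w_e$ if $x_e=0$. Since $|x_e|\le1$, we have
$\tilde w_e\ge w_e/2>0$.

Fix a cell $e_0$, and let $f$ be the additive array that satisfies
\begin{equation}\label{eqn:flow}
\sum_e\tilde w_ef_eh_e=h_{e_0}\quad\text{for all additive } h.
\end{equation}
Taking $h=x$ in (\ref{eqn:flow}) and $h=f$ in (\ref{eqn:normal}) yields
\begin{equation}\label{eqn:xbound}
|x_{e_0}|\le3\sum_e|f_e|\,|\hat w_e-w_e|.
\end{equation}
Write $f_{ij}=a_i-b_j$, and call $a_i$ and $b_j$ the potentials of row $i$ and
column $j$.

\medskip\noindent\emph{Step 3: the contribution of one cell.}
Fix a cell $e$ with $f_e\ne0$. Let $\phi$ map each real number to the nearest
point of the interval between the row and column potentials of $e$, and let
$h_{ij}=\phi(a_i)-\phi(b_j)$. Then $h_e=f_e$, and every cell $e'$ satisfies
$|h_{e'}|\le|f_e|$ and $h_{e'}^2\le f_{e'}h_{e'}$. By (\ref{eqn:flow}),
\[
\|F_h\|_C^2\le2\sum_{e'}\tilde w_{e'}f_{e'}h_{e'}=2h_{e_0}\le2|f_e|.
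\]
Let $D_e=|\hat w_e^{1/2}-w_e^{1/2}|$. Using (\ref{eqn:dev}) with $F=F_h$ and
$z=z_e$ gives $|f_e|D_e^2\le2\tau^2\gamma_e$. Since
$|\hat w_e-w_e|\le2w_e^{1/2}D_e+D_e^2$, it follows that
\begin{equation}\label{eqn:cell}
|f_e|\,|\hat w_e-w_e|\le4\tau(\tilde w_e|f_e|\gamma_e)^{1/2}+2\tau^2\gamma_e.
\end{equation}
This also holds when $f_e=0$.

\medskip\noindent\emph{Step 4: summing over cells.}
Place the $m$ rows and columns in a single list in decreasing order of potential,
breaking ties arbitrarily. For an initial segment $V$ of the list, take
$h_{ij}=1(\text{row } i\in V)-1(\text{column } j\in V)$ in (\ref{eqn:flow}). Then
$f_eh_e=|f_e|$ if $V$ separates the row of $e$ from its column, and $h_e=0$
otherwise. Hence
\begin{equation}\label{eqn:cut}
\sum_{e\text{ separated by }V}\tilde w_e|f_e|\le1.
\end{equation}
Now bisect the list into two blocks whose sizes differ by at most one, and repeat
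within blocks until only singletons remain. This takes $\lceil\log_2m\rceil$
rounds. Assign each cell to the unique block $J$ whose bisection separates its row
from its column. Let $\omega(J)$ be the total weight of the rows and columns in
$J$, using the weights of Proposition \ref{prop:lev} for the bases $\{u_i\}$ and
$\{v_j\}$. The cells assigned to $J$ are all separated by one initial segment, and
each member of $J$ is involved in at most $|J|$ of them. So by (\ref{eqn:cut}) and
Cauchy-Schwarz,
\[
\sum_{e\text{ assigned to }J}(\tilde w_e|f_e|\gamma_e)^{1/2}
\le\Big(\sum_{e\text{ assigned to }J}\gamma_e\Big)^{1/2}
\le\{|J|\,\omega(J)\}^{1/2}.
\]
The blocks in one round are disjoint, so by Cauchy-Schwarz these bounds sum to at
most $m(5\log m)^{1/2}$ in each round. Also $\sum_e\gamma_e\le m^2$. As $e_0$ was
arbitrary, (\ref{eqn:xbound}) and (\ref{eqn:cell}) give
\[
\delta_\infty(k(S_t),I_p)\le\eta,\qquad
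\eta=12\tau m(5\log m)^{1/2}\lceil\log_2m\rceil+6\tau^2m^2.
\]

\medskip\noindent\emph{Step 5: continuity.}
If $c_0$ is large enough then $\eta<1$ and $\eta\le c_1m\log^2(m)/\sqrt n$ for an
absolute constant $c_1$. The function $t\mapsto\delta_\infty(k(S_t),I_p)$ is
continuous and is zero at $t=0$. By Steps 2--4 it takes no value in $(\eta,1]$.
It is therefore at most $\eta$ at $t=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tensor}]
Let $q=d-4$, and label the $d$ levels of each index by $1,\ldots,q,a,b,c,o$. Give
weights to the following unordered triples:
\[
\begin{array}{c|cccccc}
\text{triple}&\{1,1,1\}&\{s,s,s+1\},\ 1\le s<q&\{q,a,b\}&\{a,c,c\}&\{b,c,o\}
&\{o,o,o\}\\ \hline
\text{weight}&1/9&1/3&2/3&1/3&1/3&2/9
\end{array}
\]
Counting multiplicities, each level appears with total weight one. Divide the
weight of each triple equally among its distinct orderings, and give all other
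cells weight zero. Every slice then has total weight $1/3$. Let $w$ be this array
multiplied by $3d^2$, and let $Y$ have independent $N(0,w_e)$ entries. Conditions 1
and 2 of Lemma \ref{lem:two} hold.

For condition 3, suppose that $h_{ijl}=\alpha_i+\beta_j+\gamma_l$ vanishes on the
support of $w$. Comparing orderings of a triple shows that $\alpha-\beta$ and
$\alpha-\gamma$ are constant on that triple. The triples connect all levels, so
$h_{ijl}=\sigma_i+\sigma_j+\sigma_l$ for some vector $\sigma$. The first two
columns of the table give $\sigma_1=\cdots=\sigma_q=0$, and the last gives
$\sigma_o=0$. The others give
$\sigma_a+\sigma_b=\sigma_a+2\sigma_c=\sigma_b+\sigma_c=0$, and so $\sigma=0$.

Now let
\[
t_s=(-2)^{s-1}\quad(1\le s\le q),\qquad
(t_a,t_b,t_c,t_o)=(-2,-1,1,0)\,t_q/3,
\]
and set $x_{ijl}=\theta(t_i+t_j+t_l)/3$ with $\theta=1/\sqrt n$. This array
vanishes on the support of $w$, except that $x_{111}=\theta$. Thus
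\[
n\,{\rm KL}(Y'\|Y)=n\{\exp(\theta)-1-\theta\}/2\le\{\exp(1)-2\}/2<1/2.
\]
Since $|x_{qqq}|=2^{d-5}\theta$, Lemma \ref{lem:two} gives the lower bound. The
two covariance matrices used in the proof of the lemma are diagonal in this case.

For the upper bound, let $\Delta=S-\Sigma$ and
$\epsilon=\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|$. Apply (\ref{eqn:lmpv}) with $T$
the unit sphere. If $c_2$ is large enough, then with probability at least $3/4$ we
have $\epsilon\le c_3(d^3/n)^{1/2}\le1/2$, where $c_3$ is an absolute constant.
Let $K_t=k(\Sigma+t\Delta)$, and fix $t\in[0,1]$. After a separable change of
coordinates we may assume $K_t=I_p$. Then $C=\Sigma+t\Delta$ is a core, and
$-2\epsilon C\preceq\Delta\preceq2\epsilon C$. The derivative $X$ of $K_t$ at this
point lies in $\mathcal F$. Differentiating (\ref{eqn:core}) for the cores
$K_t^{-1/2}(\Sigma+t\Delta)K_t^{-1/2}$ gives $\tr(CXF)=\tr(\Delta F)$ for all
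$F\in\mathcal F$. In a product eigenbasis of $X$, its eigenvalues $x_e$ form an
additive array that satisfies
\[
\sum_eC_{ee}(x_e-\Delta_{ee}/C_{ee})h_e=0\quad\text{for all additive } h.
\]
So $x$ is a weighted least-squares additive fit to responses that are bounded in
absolute value by $2\epsilon$.

The additive model has a full-rank zero-one design matrix with $\ell=3d-2$ columns
and at most three ones per row. A weighted least-squares solution is a convex
combination of the exact solutions of the nonsingular $\ell\times\ell$ subsystems
\citep{bt}. For each subsystem, Cramer's rule expresses a fitted value as a linear
combination of $\ell$ responses, with coefficients that are ratios of
$\ell\times\ell$ determinants formed from rows of the design matrix. The
denominator is a nonzero integer, and each numerator is at most $3^{\ell/2}$ in
absolute value by Hadamard's inequality. Hence $\|X\|\le2\epsilon\ell3^{\ell/2}$.

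In the original coordinates, this says that
$|\frac{d}{dt}\log(z^\top K_tz)|\le2\epsilon\ell3^{\ell/2}$ for all $z\ne0$ and
all $t$. Integrating over $[0,1]$ gives
$\delta_\infty(k(S),k(\Sigma))\le2\epsilon\ell3^{\ell/2}$. Because $3^{3/2}<6$,
this is at most $c_26^d/\sqrt n$ for a large enough absolute constant $c_2$.
\end{proof}

\end{document}
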